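# A Small-Subgraph Metric Attains the Optimal ROC Curve for Denoising Sparse Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse network on $n$ vertices is overlaid with Erdős–Rényi noise of density $n^{-\alpha}$, where $0<\alpha<1$, and the edges of the union are to be ranked so that the original ones come first. For $\alpha<1/2$, the common-neighbors metric is no better than guessing. We determine what the best ranking achieves.

We assign to each edge an explicit exponent in $[0,1-\alpha]$. Consider a two-dimensional random geometric graph or a hyperbolic random graph, of constant average degree. For every $\alpha$, the largest fraction of original edges that a list of $n^{1+x}$ edges can capture converges to the limiting fraction of edges with exponent at most $x$, at every continuity point of this distribution. This is the optimal ROC curve, with the false-positive rate on a logarithmic scale. A polynomial-time metric that does not know the graph model comes within any fixed $\varepsilon$ of it. No classifier exceeds it, even one that knows the network up to isomorphism.

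We prove both bounds, in a local form, for all sparse graphs with uniformly integrable degrees, and an Imry–Ma argument shows that they meet for the two models. We also find the exact optimal area under the ROC curve under further assumptions, which hold for random geometric graphs at almost every sufficiently small $\alpha$.

**Keywords:** Noise · Edge classification · Geometric networks · Planted subgraphs.

## 1 Introduction

In many networks, the endpoints of a genuine edge are tied together by other edges nearby, while the endpoints of a spurious edge are not. Edge outlier detection exploits this difference [20]. Cohen, Fischbeck, Friedrich, and Krejca [3] studied its simplest instance, the *common-neighbors* (CN) metric. They overlaid geometric, hyperbolic, and real-world graphs with random edges, computed expected CN scores in the geometric case, and measured a high area under the ROC curve (AUC) with up to five noise edges per genuine edge. They asked for an analysis of richer models and for the graph properties that govern the quality of the separation. Behind this lies a question about all metrics: how well *can* the two kinds of edges be separated, and which structure around an edge decides this?

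Earlier theory addresses other aspects of the problem. Kahle, Tian, and Wang [15] distinguish short from long edges in perturbed geometric graphs by the largest clique through an edge. Recovery thresholds are known for ring lattices [6], for $k$-factors [7], and for broad classes of graphs without denser parts [10, 18]. Closest to our work, Lee, Pernice, Rajaraman, and Zadik [17] derive the minimum mean squared error for every planted graph whose average degree is superlogarithmic in its order. For sparser graphs, they locate the transitions up to constant factors through a fractional covering problem. Huleihel [12] treats exact recovery of general graphs at constant noise density.

These recovery results concern estimates of about the same size as the planted graph. Under heavy noise, that is only the extreme left end of the ROC curve. To our knowledge, the rest of the curve and the optimal AUC have not been determined for sparse planted graphs.

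**Contribution.** We identify the graph parameter that determines how early an edge can be ranked. For an edge set $X$, let $r(X)$ be the size of a spanning forest of $X$. The *exponent* of an edge $e$ is
$$\gamma(e)=\min_{X\ni e}\bigl(r(X)-\alpha|X|\bigr)-\min_{X}\bigl(r(X)-\alpha|X|\bigr).$$
For the graphs we treat, a typical edge can be placed among roughly the first $n^{1+\gamma(e)}$ edges, and not earlier.

**Setting.** The base graph has $\Theta(n)$ edges and uniformly integrable degrees, which permits power laws. Its vertices are labeled at random. The noise has density $n^{-\alpha}$ for a fixed $\alpha\in(0,1)$, so noise edges outnumber base edges by a factor of order $n^{1-\alpha}$.

**Methodology.** We evaluate the exponent in a ball around the edge in two ways: with the outside deleted (*free*), and with the outside merged into one vertex (*wired*). A metric based on small subgraphs attains the free value. For the converse, we shuffle the dense pieces of the base graph and show that no classifier beats the wired value. We then prove that the two values have the same limit in both geometric models.

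Several ingredients come from elsewhere. Functions such as $r(X)-\alpha|X|$ are central to zero-one laws [19] and to Hrushovski's constructions [11]. Minimizing this function is Cunningham's attack problem [5], which also describes the random-bond Potts model with many states [14]. Our comparison of boundary conditions adapts the argument of Imry and Ma [13] and Aizenman and Wehr [1]. It relies on small separators, which for hyperbolic graphs were found in [2]. Second moments of overlaps are standard for planted subgraphs [18].

**Results.** Theorems 1 and 2 give the two local bounds for every sparse base graph. Theorems 4 and 5 show that they match for random geometric and hyperbolic graphs, for every $\alpha$ and all fixed model parameters. This yields the optimal logarithmic ROC curve at its continuity points. For almost every $\alpha$, they also match up to constant factors in the length of the list.

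Theorem 3 gives the exact optimal AUC for irrational $\alpha$, provided that the local bounds agree, the graph is hyperfinite, and its dense clusters are small. Corollary 2 verifies these conditions for random geometric graphs at almost every sufficiently small $\alpha$.

## 2 Preliminaries

Asymptotic statements refer to $n\to\infty$. We fix $\alpha\in(0,1)$ and put $p=n^{-\alpha}$. We identify graphs with their edge sets where convenient.

### 2.1 Setting

The *base graph* $H=H_n$ is a simple graph on $V=\{1,\dots,n\}$ with $m$ edges. The *mixed graph* is $G=\pi(H)\cup O$, where $\pi$ is a uniformly random permutation of $V$ and $O\sim G(n,p)$ is independent of $\pi$. The edges of $\pi(H)$ are *base edges*, and the other edges of $G$ are *noise edges*. We attribute properties of $e\in H$ also to the base edge $\pi(e)$.

A *classifier* maps $G$ to a list $\mathcal L$ of edges. Its *true-positive rate* is $\mathbb E|\mathcal L\cap\pi(H)|/m$. For $0<x\le 1-\alpha$, a list of $n^{1+x}$ edges has a false-positive rate of order $n^{x-(1-\alpha)}$. A *ranking* orders the edges of $G$. Its *AUC* is the probability that a random base edge precedes a random noise edge, with ties counting one half. We write $\mathrm{AUC}^*$ for the optimum. Classifiers and rankings may know $H$, use randomness, and take unbounded time, but they do not see $\pi$.

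The sequence $H$ is *sparse* if $m=\Omega(n)$ and
$$\lim_{\Delta\to\infty}\limsup_{n\to\infty}\frac1n\sum_{v:\,\deg v>\Delta}\deg v=0.$$
This implies $m=O(n)$. The sequence is *hyperfinite* if, for every $\varepsilon>0$ and all large $n$, deleting $\varepsilon n$ vertices can leave only components of size at most some $K(\varepsilon)$.

### 2.2 Random-Graph Models

A *random geometric graph* (RGG) joins $n$ uniform points of the two-dimensional unit torus when their distance is at most $\sqrt{k/(\pi n)}$, for a fixed $k>0$. A *hyperbolic random graph* (HRG) is the threshold model of [16], with a fixed power-law exponent $\beta\in(2,3)$ and a fixed density parameter.

We use the following known facts. Both models converge locally in probability to an infinite graph $\mathbb G$ [9, Theorem 1.11 and Corollary 2.9]. Its vertices are the points $(\xi,w)$ of a homogeneous Poisson process on $\mathbb R^d$ with i.i.d. weights $w\ge1$. Two points are adjacent if $|\xi-\xi'|^d\le ww'$.

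- For the RGG, $d=2$ and $w=1$.
- For the HRG, $d=1$ and $\Pr[w>t]=t^{1-\beta}$, so $\mathbb Ew<\infty$.

The average degree converges in probability to the mean degree of $\mathbb G$ (see [8] for the HRG). Hence both models are sparse.

Statements about random base graphs hold in probability. To prove them, we pass to subsequences along which these convergences are almost sure and treat $H$ as deterministic.

## 3 Results for General Base Graphs

We first introduce the exponent, then bound the position of an edge from both sides, and last turn to the AUC. All proofs are in Appendix A.

### 3.1 The Exponent of an Edge

For a finite multigraph $J$ and $X\subseteq E(J)$, put
$$\delta(X)=r(X)-\alpha|X|,\qquad \gamma_J(e)=\min_{X\ni e}\delta(X)-\min_X\delta(X).$$
Then $0\le\gamma_J(e)\le1-\alpha$, and loops do not affect the exponents of other edges. Since $\delta$ is submodular, exponents can be computed in polynomial time, and $\delta$ has a largest minimizer $T_J=\{e:\gamma_J(e)=0\}$. The components of $(V(J),T_J)$ are the *clusters* of $J$.

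**Lemma 1.** *The exponent of an edge does not increase if we add vertices or edges, identify vertices, or increase $\alpha$.*

Two examples are instructive. If $J$ consists of $e$ and $t$ common neighbors of its endpoints, then
$$\gamma_J(e)=\max\{0,\;1-\alpha-t\max\{0,2\alpha-1\}\}.$$
So the CN metric is the restriction of the exponent to these subgraphs, and they stop helping at $\alpha=1/2$. If $J=K_j$, then
$$\gamma_J(e)=\max\bigl\{0,\;\min\{1-\alpha,\,(j-1)(1-\alpha j/2)\}\bigr\},\tag{1}$$
which vanishes for $\alpha\ge 2/j$.

**Proposition 1.** *If $H$ is sparse and $\alpha<1/2$, the CN metric has AUC $1/2+o(1)$.*

Let $U$ be a finite vertex set containing both ends of $e$. The multigraph $H^U$ keeps the edges that meet $U$ and merges all vertices outside $U$ into one *ground* vertex. The *free* and *wired* exponents are
$$\gamma_U^+(e)=\gamma_{H[U]}(e),\qquad \gamma_U^-(e)=\gamma_{H^U}(e).$$
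Since $\delta$ is additive over parts that share at most the ground vertex, both depend only on the component of $H[U]$ containing $e$ and its edges to the ground. By Lemma 1, for $U\subseteq U'$,
$$\gamma_U^-(e)\le\gamma_{U'}^-(e)\le\gamma_{U'}^+(e)\le\gamma_U^+(e).\tag{2}$$
In particular, $\gamma_H(e)$ lies between the two values. We write $\gamma_R^\pm(e)$ when $U$ is the ball $B_R(e)$ of radius $R$ around the ends of $e$. The sequence $H$ is *regular at $\alpha$* if
$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\bigl|\{e:\gamma_R^-(e)\ne\gamma_R^+(e)\}\bigr|=0.$$

### 3.2 The Position of an Edge in the Ranking

Our metric applies the exponent to small subgraphs of the *observed* graph. A cap prevents vertices of high degree from vouching for too many noise edges.

**The metric.** The parameters are $\alpha$ and two integers $L$ and $M$. The *levels* are the finitely many exponents below $1-\alpha$ that occur in simple graphs on at most $L$ vertices. A *witness* for $e$ at level $x$ is a set $U\supseteq e$ with $|U|\le L$ and $\gamma_{G[U]}(e)\le x$.

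For each level $x$ separately, scan the edges of $G$. Accept an edge if it has a witness in which every vertex has been charged fewer than $M\lceil n^x\rceil$ times, and then charge the vertices of one such witness. The *score* of an edge is the lowest level at which it is accepted, or $1-\alpha$ if there is none. Low scores come first. The running time is $n^{L+O(1)}$.

**Theorem 1.** *Let $H$ be sparse. For all $R$ and $\varepsilon>0$, there are $L$ and $M$ such that the following holds for large $n$.*

1. *For each $x\in[0,1-\alpha)$, only $O(n^{1+x})$ edges have score at most $x$.*
2. *In expectation, all but $\varepsilon n$ base edges $e$ have score at most $\gamma_R^+(e)$.*
3. *If $\alpha$ is irrational, the expected number of noise edges with score $0$ is $o(n)$.*

**Theorem 2.** *Let $H$ be sparse, and fix $R$ and $x\in(0,1-\alpha]$. If a classifier has $\mathbb E|\mathcal L|=o(n^{1+x})$, then its list contains in expectation $o(n)$ base edges with $\gamma_R^-(e)\ge x$.*

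**Corollary 1.** *Let $H$ be sparse and regular at $\alpha$. Then Theorems 1 and 2 hold with $\gamma_H$ in place of $\gamma_R^\pm$. If $\alpha$ is also irrational, then for every $\varepsilon>0$ and suitable $L,M$, the set of edges with score $0$ differs from $\pi(T_H)$ in at most $\varepsilon n$ edges in expectation.*

### 3.3 The Optimal AUC

Call a base edge *hidden* if $\gamma_H(e)=1-\alpha$. Some information about a hidden edge can remain, because its endpoints may lie in recognizable clusters. The next theorem gives conditions under which nothing else remains.

The *type* of a vertex is the isomorphism class of its cluster, rooted at that vertex. For an ordered pair $\sigma$ of types, we define:

- $y_\sigma$, the fraction of the $n^2$ ordered vertex pairs that have types $\sigma$;
- $q_\sigma$, the fraction of the $2m$ oriented edges of $H$ that are hidden and have types $\sigma$.

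Thus $q=\sum_\sigma q_\sigma$ is the fraction of hidden edges. We say that $H$ has *small clusters* if the $\limsup$ of the fraction of vertices in clusters of size above $K$ tends to $0$ as $K\to\infty$.

**Theorem 3.** *Let $H$ be sparse and regular at $\alpha$.*

1. *We have $\mathrm{AUC}^*\ge1-q/2-o(1)$. Moreover, $\mathrm{AUC}^*\to1$ if and only if $q\to0$.*
2. *If in addition $\alpha$ is irrational and $H$ is hyperfinite with small clusters, then*
$$\mathrm{AUC}^*=1-\frac12\sum_{\sigma,\sigma'}\min\{q_\sigma y_{\sigma'},\,q_{\sigma'}y_\sigma\}+o(1).\tag{3}$$
*Given the ratios $q_\sigma/y_\sigma$, a polynomial-time ranking comes within any fixed $\varepsilon$ of this value.*

Ranking and recovery therefore have different thresholds. Let $H$ consist of disjoint copies of $K_j$ with $j\ge4$. By (1), the optimal AUC tends to $1/2$ for irrational $\alpha<2/(j+1)$ and to $1$ for $\alpha>2/(j+1)$. Yet for $\alpha<2/j$, every list of $O(n)$ edges misses almost all base edges.

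## 4 Results for Geometric Base Graphs

For an edge $e$ of the infinite graph $\mathbb G$, let $\gamma_\infty^\pm(e)=\lim_R\gamma_R^\pm(e)$. These limits exist by (2). They are the infimum of $\gamma^+_U(e)$ and the supremum of $\gamma^-_U(e)$ over all finite $U$.

**Theorem 4.** *Let $H$ be an RGG or an HRG.*

1. *For every $\alpha\in(0,1)$, almost surely $\gamma_\infty^-(e)=\gamma_\infty^+(e)$ for all edges $e$ of $\mathbb G$.*
2. *$H$ is regular at every rational $\alpha$ and at Lebesgue-almost every $\alpha$.*

Let $F_\alpha$ be the distribution function of this common value at a typical edge of $\mathbb G$. By (2) and local convergence, it is also the limiting distribution of $\gamma_H(e)$. The following is our main result.

**Theorem 5.** *Let $H$ be an RGG or an HRG, let $\alpha\in(0,1)$, and let $x\in(0,1-\alpha)$ be a continuity point of $F_\alpha$. The largest true-positive rate of a classifier that lists at most $n^{1+x}$ edges converges in probability to $F_\alpha(x)$. For every $\varepsilon>0$, thresholding the metric of Section 3.2 with suitable constants $L,M$ achieves at least $F_\alpha(x)-\varepsilon$ with high probability over $H$.*

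In both models, a positive fraction of the edges lies in cliques of any given size. So by (1) and Theorem 1, the optimal AUC stays bounded above $1/2$ for every $\alpha$, in contrast to Proposition 1. For the RGG under strong noise, we obtain its exact value.

**Corollary 2.** *For every $k>0$, there is $\alpha_0>0$ such that the RGG satisfies (3) for almost every $\alpha\in(0,\alpha_0)$.*

## 5 Conclusion

For sparse geometric and hyperbolic networks under polynomial noise, one explicit quantity determines the optimal logarithmic ROC curve. The CN metric evaluates this quantity on one family of subgraphs, and evaluating it on all small subgraphs, with a cap, is optimal up to any $\varepsilon$.

Three questions remain open. We do not determine the exact AUC when large clusters contain a positive fraction of the vertices. The exponent of our running time grows as $\varepsilon$ shrinks, and we do not know whether this is necessary. Last, the regime $\alpha=1$, in which the experiments of [3] take place, is not covered by our theorems.

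## A Proofs and Additional Details

### Additional Lemmas

We need a more general form of the exponent. For a set $S$ of vertex pairs of $J$, not necessarily edges, put
$$\kappa_J(S)=\min_{X\subseteq E(J)}\bigl(r(X\cup S)-\alpha|X|\bigr)-\min_{X\subseteq E(J)}\delta(X).$$
Then $0\le\kappa_J(S)\le r(S)$, and $\kappa_J(\{e\})=\gamma_J(e)$ for an edge $e$. Let $J/S$ be obtained by identifying the two ends of every pair in $S$. From $r_J(X\cup S)=r_J(S)+r_{J/S}(X)$, we get
$$\kappa_J(S\cup S')=\kappa_J(S)+\kappa_{J/S}(S').\tag{4}$$

**Lemma 2.** *None of the operations in Lemma 1 increases $\kappa_J(S)$.*

*Proof.* Let primes refer to the new multigraph and parameter. Let $X$ attain the first minimum in $\kappa_J(S)$, and let $Y$ minimize $\delta'$. Extend a spanning forest of $X\cap Y$ in $J$ to one of $X\cup S$. The added pairs together with $Y$ span $X\cup S\cup Y$ in $J'$. Hence
$$\begin{aligned}\kappa_{J'}(S)&\le r'(X\cup S\cup Y)-r'(Y)-\alpha'|X\setminus Y|\\&\le r(X\cup S)-r(X\cap Y)-\alpha|X\setminus Y|\\&=r(X\cup S)-\alpha|X|-\delta(X\cap Y)\;\le\;\kappa_J(S).\qquad\square\end{aligned}$$

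**Lemma 3.** *Let $H$ be sparse. For all $R$ and $\varepsilon>0$, there is $\eta>0$ such that, for large $n$, at most $\varepsilon n$ vertices and edges lie within distance $R$ of any set of at most $\eta n$ vertices.*

*Proof.* Such a set meets at most $\Delta\eta n+\sum_{\deg v>\Delta}\deg v$ edges. This is an arbitrarily small multiple of $n$ if we choose $\Delta$ and then $\eta$. Iterate $R+1$ times. $\square$

Call a vertex *$\Delta$-light* if its degree in $H$ is at most $\Delta$. At most $2m/\Delta$ vertices are not light. So by Lemma 3, for large $\Delta$, all but $\varepsilon n$ edges have only light vertices within distance $R$.

**Shuffling.** Call $U\subseteq V$ *$K$-bounded* if every component of $H[U]$ has at most $K$ vertices, and all vertices in or adjacent to $U$ are $K$-light. We call these components *cells*. Every edge of $H^U$ belongs to exactly one cell.

The clusters of $H^U$ that avoid the ground are *blocks*. Each block lies in one cell. Vertices of $V$ in no block are *anchored*. The set $T=T_{H^U}$ contains every edge inside a cluster. So $D=E(H^U)\setminus T$ is the set of edges that leave a block.

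For $X\subseteq D$, let $\bar r(X)$ be the rank of $X$ after merging each block into a vertex and all anchored vertices into the ground. Then
$$\bar\delta(X):=\bar r(X)-\alpha|X|=\delta(T\cup X)-\delta(T).$$
This function is additive over cells. It is positive for $X\neq\emptyset$, and it is at least $\gamma_U^-(e)$ if $e\in X$. Let $\vartheta>0$ be the least positive number $i-\alpha j$ with integers $0\le i,j\le K^2$. Then $\bar\delta(X)\ge\vartheta$ for every nonempty $X$ within one cell.

Call $U$ *$\eta$-rich* if every block is isomorphic, as an induced subgraph, to at least $\eta n$ blocks. To make $U$ rich, delete all cells whose isomorphism class, including the edges to the ground, occurs fewer than $\eta n$ times. This removes $O_K(\eta n)$ vertices and does not affect the other cells.

Now let $U$ be $K$-bounded and $\eta$-rich. Constants below depend only on $K$, $\eta$, and $\alpha$. Let $\Gamma$ be the group of permutations that fix all anchored vertices and map blocks isomorphically onto blocks. It preserves $H\setminus D$.

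Let $g$ be uniform in $\Gamma$. Since $\pi g$ is distributed as $\pi$, we may use $\pi g$ as the labeling and reveal $\pi$ to the classifier. For impossibility results, it thus suffices to consider $G=g(H)\cup O$. Let $Q$ be the law of $(H\setminus D)\cup O$. Given $g$, the graph $G$ has density $\Lambda_g=p^{-|D|}\mathbf 1\{gD\subseteq G\}$ with respect to $Q$, and
$$\mathbb E_Q[\Lambda_g\Lambda_{g'}]=p^{-|gD\cap g'D|}.\tag{5}$$

**Lemma 4.** *For $h$ uniform in $\Gamma$ and $X\subseteq D$, we have $\Pr[hX\subseteq D]\le C^{|X|}n^{-\bar r(X)}$.*

*Proof.* Let $X$ meet $b\le2|X|$ blocks. Take a spanning forest of $X$ in the merged graph. Root the tree that contains the ground at the ground, and every other tree at a block. There are $b-\bar r(X)$ root blocks.

We count the possible restrictions of $h$ to the $b$ blocks, parents first. A root block has at most $K!\,n$ options. Any other block is joined to its parent by an edge $uv$ for which $h(u)$ is already known. Since $h(v)$ must be one of the at most $K$ neighbors of $h(u)$, this block has at most $K\cdot K!$ options. Finally, $N(N-1)\cdots(N-j+1)\ge(N/3)^j$ for $j\le N$, so each restriction has probability at most $(3/(\eta n))^b$. $\square$

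**Lemma 5.** *Let $x>0$. Let $A$ be a set of edges with $\gamma_U^-(e)\ge x$, at most one from each cell. If $|\mathcal L|\le\zeta n^{1+x}$ for every input, then $\mathbb E|gA\cap\mathcal L|=O(\sqrt\zeta\,n+n^{1-\vartheta})$.*

*Proof.* Put $Y=|gA\cap\mathcal L|$ and $\tau=\sqrt\zeta\,n^x$. For a set $Z$ of vertex pairs, let $\varphi_Z=\mathbb E_g[\mathbf 1\{Z\subseteq gA\}\Lambda_g]$. Then $\mathbb E2^Y=\mathbb E_Q\sum_{Z\subseteq\mathcal L}\varphi_Z$. By Cauchy–Schwarz and (5),
$$\begin{aligned}(\mathbb E2^Y)^2&\le\Bigl(\mathbb E_Q\sum_{Z\subseteq\mathcal L}\tau^{-|Z|}\Bigr)\sum_Z\tau^{|Z|}\,\mathbb E_Q\varphi_Z^2\\&\le\exp(\sqrt\zeta\,n)\;\mathbb E\bigl[(1+\tau)^{|gA\cap g'A|}p^{-|gD\cap g'D|}\bigr],\end{aligned}$$
where $g'$ is an independent copy of $g$.

Put $h=g'^{-1}g$ and $X=\{f\in D:hf\in D\}$. Then $|gD\cap g'D|=|X|$ and $|gA\cap g'A|\le|X\cap A|$. By Lemma 4, the last expectation is at most
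$$\sum_{X\subseteq D}C^{|X|}(1+\tau)^{|X\cap A|}n^{-\bar\delta(X)}\le\bigl(1+O(n^{-\vartheta})+O(\tau n^{-x})\bigr)^n,$$
because the sum factorizes over the at most $n$ cells. Take logarithms and use $2^{\mathbb EY}\le\mathbb E2^Y$. $\square$

For the AUC, we need a finer statement. Fix two types of rooted blocks that occur. Let $\Omega$ be the set of ordered pairs of vertices that lie in different blocks and have these types. It is an orbit of $\Gamma$ of size $\Theta(n^2)$. We write $\Omega\cap G$ for its pairs that are edges of $G$.

**Lemma 6.** *Let $\alpha$ be irrational. Let $A\subseteq\Omega$ consist of at least $\eta n$ oriented edges with $\gamma_U^-(e)=1-\alpha$, at most one from each cell. For $e$ uniform in $A$, the conditional law of $g(e)$ given $G$ has expected total variation distance $o(1)$ from the uniform law on $\Omega\cap G$.*

*Proof.* Let $t=\lceil n^{1-\vartheta/2}\rceil$, let $I$ be a uniform $t$-tuple of distinct elements of $A$, and put $Z=gI$. The group $\Gamma$ is transitive on the $t$-tuples from $\Omega$ that occupy $2t$ distinct blocks. So $Z$ is uniform on these tuples and independent of $I$. There are at least $(|\Omega|-4tKn)^t$ such tuples, so the entropy satisfies
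$$\mathrm{Ent}(Z)\ge t\bigl(\log|\Omega|-o(1)\bigr).\tag{6}$$

Let $(I',g')$ be a copy of $(I,g)$ that is conditionally independent given $Z$. The mutual information of $Z$ and $G$ is at most the mean Kullback–Leibler divergence of the law of $G$ given $Z$ from $Q$. So Jensen's inequality and (5) give
$$\mathrm{MI}(Z;G)\le\log\mathbb E\,p^{-|gD\cap g'D|}=t\log(1/p)+\log\mathbb E\,p^{-|X|},$$
where $h=g'^{-1}g$ and $X=\{f\in D\setminus I:hf\in D\}$. The tuples $I$ and $I'$ are independent and uniform. Given both, $h$ is uniform subject to $hI=I'$.

Fix $I$. We repeat the proof of Lemma 4, treating the two blocks joined by an edge of $I$ as one unit and every other block as a unit by itself.

- A root unit has $O(n)$ options.
- Any other unit has $O(1)$ options. For a double unit, this holds because the image of one vertex determines the image cell, and hence the edge of $A$.
- A prescribed restriction to $b$ units has probability at most $(6/(\eta n))^b$. To see this, expose $I'$ first, using $|A|\ge\eta n$. Afterward, at least $\eta n/2$ blocks of each isomorphism class remain.

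It follows that
$$\mathbb E\bigl[p^{-|X|}\mid I\bigr]\le\sum_{X\subseteq D\setminus I}C^{|X|}n^{-\tilde\delta(X)},\qquad\tilde\delta(X)=\bar r(X\cup I)-t-\alpha|X|.$$
Again $\tilde\delta$ is additive over cells. In a cell without an edge of $I$, it equals $\bar\delta$. In a cell containing $e\in I$, it equals $\bar\delta(X\cup\{e\})-(1-\alpha)$, which is nonnegative. For $X\ne\emptyset$ it is nonzero, as $\alpha$ is irrational, and thus at least $\vartheta$. So the sum is $\exp(O(n^{1-\vartheta}))=\exp(o(t))$.

Combining this with (6) and exchangeability, the first coordinate $Z_1$ satisfies
$$\mathrm{Ent}(Z_1\mid G)\ge\tfrac1t\mathrm{Ent}(Z\mid G)\ge\log(p|\Omega|)-o(1).$$
Now $Z_1\in\Omega\cap G$, and $\mathbb E|\Omega\cap G|\le p|\Omega|+2m=(1+o(1))p|\Omega|$. The expected divergence of the conditional law of $Z_1$ from the uniform law on $\Omega\cap G$ is $\mathbb E\log|\Omega\cap G|-\mathrm{Ent}(Z_1\mid G)$, which is therefore $o(1)$. Pinsker's inequality finishes the proof. $\square$

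### Statements in Section 3

Lemma 1 is a special case of Lemma 2.

*Proof of Proposition 1.* Up to $o(1)$ in total variation, we can sample a random noise edge by choosing a uniform pair and adding it to $G$. With probability at least $1-\varepsilon$, this pair and a random base edge are disjoint and have four $\Delta$-light endpoints, where $\Delta=\Delta(\varepsilon)$. Then, up to $O(\Delta)$, their CN scores are independent binomial variables with $n-O(\Delta)$ trials and success probability $p^2$. Since $np^2\to\infty$, each score is the larger one with probability $1/2+o(1)$. $\square$

*Proof of Theorem 1.* At most $Mn\lceil n^x\rceil$ edges are accepted at level $x$, and there are finitely many levels. This proves part 1.

**Counting noise edges.** We claim that, for fixed $\Delta$ and $L$, the expected number of noise edges with a level-$x$ witness of $\Delta$-light vertices is $O(n^{1+x})$. We also claim that it is $o(n)$ if $x=0$ and $\alpha$ is irrational.

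Let $U$ be such a witness for a noise edge $e$. Split $U$ into *pieces*, the components formed by its base edges. There are $O(n)$ possible pieces. Hence the expected number of noise edges inside a possible piece is $O(np)=o(n)$.

If $e$ joins two pieces, merge each piece into a vertex and drop the loops. By Lemma 1, there is a set $X\ni e$ of noise edges in this multigraph with $\delta(X)\le\min\delta+x$. Its component $X_0\ni e$ satisfies
$$\delta(X_0)=\delta(X)-\delta(X\setminus X_0)\le x.$$
If $X_0$ spans $c$ pieces, the expected number of such configurations is $O(n^cp^{|X_0|})=O(n^{1+\delta(X_0)})$. There are finitely many values of $c$ and $|X_0|$. For irrational $\alpha$, we have $\delta(X_0)\ne0$. This proves both claims.

**Part 2.** Choose $L$ such that all but $\varepsilon n/2$ edges have $|B_R(e)|\le L$. Consider such an edge with $x=\gamma_R^+(e)<1-\alpha$. By Lemma 1, $\pi(B_R(e))$ is a witness for it at level $x$. So the edge is accepted unless its ball contains a vertex that reaches the cap.

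At level $x$, at most $(2m/\Delta)M\lceil n^x\rceil$ acceptances charge a vertex that is not $\Delta$-light. By the claim, the expected number of other acceptances, including base edges, is at most $C(\Delta,L)n^{1+x}$. So the expected number of vertices that reach the cap is at most
$$L\bigl(2m/\Delta+C(\Delta,L)\,n/M\bigr).$$
Choosing $\Delta$ and then $M$ makes the sum of this bound over all levels an arbitrarily small multiple of $n$. Markov's inequality and Lemma 3 give part 2.

**Part 3.** For every $\Delta$, the expected number of noise edges accepted at level $0$ is at most $2mM/\Delta+o(n)$. Let $\Delta\to\infty$. $\square$

*Proof of Theorem 2.* Choose $\zeta\to0$ such that $\Pr[|\mathcal L|>\zeta n^{1+x}]\to0$, and replace longer lists by the empty list. This loses $o(n)$ base edges in expectation. We may then condition on any randomness of the classifier.

Fix $\varepsilon>0$. Discard at most $\varepsilon n$ edges so that the remaining ones have only $\Delta$-light vertices within distance $R+1$. Two remaining edges *conflict* if their balls of radius $R$ intersect or are adjacent. Each edge has $O(1)$ conflicts, so $O(1)$ colors suffice to give conflicting edges different colors.

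For one color, let $U$ be the union of the balls. This set is $K$-bounded for a constant $K$. Its cells are the balls, and $\gamma_U^-(e)=\gamma_R^-(e)$ for each central edge. Make $U$ rich, with $\eta$ so small that at most $\varepsilon n$ central edges are lost over all colors. By Lemma 5, the list contains in expectation $o(n)$ of the remaining central edges with $\gamma_R^-(e)\ge x$. Sum over the colors and let $\varepsilon\to0$. $\square$

*Proof of Corollary 1.* The first claim follows from (2) and regularity. For the second, Theorem 1 shows that the edges of score $0$ include all but an arbitrarily small multiple of $n$ edges of $\pi(T_H)$, and only $o(n)$ noise edges.

It remains to count base edges outside $\pi(T_H)$. For large $R$, all but an arbitrarily small multiple of $n$ edges have $\gamma_H=\gamma_R^-=\gamma_R^+$ and a ball of bounded size. Their positive exponents are at least some constant $x>0$. The list has length $O(n)=o(n^{1+x})$, so by Theorem 2 it contains $o(n)$ of the edges with these positive exponents. $\square$

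*Proof of Theorem 3.* Below, *almost all* means all but a fraction that the choice of constants makes arbitrarily small.

**Part 1.** By Corollary 1, almost all base edges are hidden or have a score below $1-\alpha$. Only $o(n^{2-\alpha})$ edges have such a score, so a random noise edge has score $1-\alpha$ with probability $1-o(1)$. This gives $\mathrm{AUC}^*\ge1-q/2-o(1)$.

Conversely, suppose that a ranking has AUC $1-\zeta$ with $\zeta\to0$. Break ties at random, and list the first fraction $\zeta'=\sqrt\zeta+n^{-(1-\alpha)/2}$ of the edges. With high probability, an unlisted base edge is preceded by a fraction at least $\zeta'/2$ of the noise edges. So the list has true-positive rate $1-o(1)$ and expected length $o(n^{2-\alpha})$. Corollary 1 with $x=1-\alpha$ gives $q\to0$.

**Part 2, achievability.** By Corollary 1 and the smallness of the clusters, the components formed by the edges of score $0$ reveal the correct type of almost all vertices. They hence do so for both ends of almost all base edges, by Lemma 3, and of almost all noise edges, since the degrees of $O$ are concentrated.

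Put the edges with score below $1-\alpha$ first, and order the rest by decreasing $q_\sigma/y_\sigma$. Up to an arbitrarily small error, only hidden base edges can be preceded by the random noise edge, whose types have law $y$. Each unordered pair $\sigma\ne\sigma'$ contributes $\min\{q_\sigma y_{\sigma'},q_{\sigma'}y_\sigma\}$ to $1-\mathrm{AUC}$, and each $\sigma$ contributes $q_\sigma y_\sigma/2$. This gives the right-hand side of (3).

**Part 2, converse.** Choose $K_0$ such that almost all vertices lie in clusters of size at most $K_0$, and then choose $R$ large. By hyperfiniteness, there is a set $U$ with bounded cells whose complement is as small as we wish. Delete the cells that contain or are adjacent to a vertex of very large degree, and then the rare cells. By Lemma 3, the result is a $K$-bounded, $\eta$-rich set $U$ that contains $B_R(e)$ for almost all $e$.

By (2) and regularity, $\gamma_U^-(e)=\gamma_H(e)$ for almost all $e$. In particular, $T_{H^U}$ and $T_H$ agree on almost all edges. A cluster of $H$ inside $U$ that meets no edge of disagreement is a block. So almost all vertices lie in blocks that equal their clusters. Computing $q$ and $y$ from the blocks and from $\gamma_U^-$ therefore changes them arbitrarily little in $\ell^1$, and the same holds for the right-hand side of (3).

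Let $\Omega_\sigma$ be the orbit belonging to the block types $\sigma$. Split the oriented edges that join two blocks and have $\gamma_U^-=1-\alpha$ into $O(1)$ classes, each within one $\Omega_\sigma$ and with at most one member per cell. After decreasing $\eta$, almost all oriented edges that we need lie in classes of size at least $\eta n$. By Lemma 6, a random base edge from such a class is, given $G$, asymptotically uniform on $\Omega_\sigma\cap G$.

We may replace the random noise edge by a uniform oriented edge of $G$, at a cost of $o(1)$. Given $G$, this edge is independent of the base edge. By concentration, it lies in $\Omega_{\sigma'}$ with conditional probability $y_{\sigma'}+o(1)$, and it is then uniform on $\Omega_{\sigma'}\cap G$.

Fix any ranking. Given $G$, let $c_{\sigma\sigma'}$ be the probability that a uniform element of $\Omega_\sigma\cap G$ comes after an independent uniform element of $\Omega_{\sigma'}\cap G$, with ties counting one half. Then $c_{\sigma\sigma'}+c_{\sigma'\sigma}=1$. Up to an arbitrarily small error,
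$$1-\mathrm{AUC}\ge\mathbb E\sum_{\sigma,\sigma'}q_\sigma y_{\sigma'}c_{\sigma\sigma'}\ge\frac12\sum_{\sigma,\sigma'}\min\{q_\sigma y_{\sigma'},q_{\sigma'}y_\sigma\}.\qquad\square$$

### Statements in Section 4

*Proof of Theorem 4, part 1.* The idea is that in a region of volume $N$, the cost of wiring the boundary is $O(\sqrt N)$. If the two limits differed, each inserted clique would lower this cost by a constant on average. We can insert any multiple of $\sqrt N$ cliques with a bounded change of measure, which gives a contradiction.

**Good sites.** Suppose that, with positive probability, some edge $uv$ of $\mathbb G$ has $\gamma_\infty^+>\gamma_\infty^-$. Almost surely, $|\xi_u-\xi_v|^d<w_uw_v$ holds strictly. So all points with position close to $\xi_u$ and weight at least $w_u$ are adjacent to both $u$ and $v$.

By countability, there are constants $c,\rho,w_0>0$ and a bounded box $B$ of positions and weights with the following properties. The box has positive intensity $\mu$ and spatial side length below $1/2$. With probability $\rho$, there is an edge $uv$ with $\gamma_\infty^+-\gamma_\infty^-\ge c$ and $w_u,w_v\le w_0$ such that every point of $B$ would be adjacent to both $u$ and $v$.

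Call $z\in\mathbb Z^d$ *good* if this event holds for the translate $B+z$. Let $S_\ell=\{z:|z|_\infty\le\ell/2\}$ and $N=|S_\ell|$. By the ergodic theorem, $S_\ell$ contains at least $\rho N/2$ good sites with probability tending to $1$ as $\ell\to\infty$.

**A region with a small boundary.** We define disjoint regions $\Sigma$ and $\partial$ such that every possible neighbor of a point of $\Sigma$ lies in $\Sigma\cup\partial$, and $\partial$ has intensity $O(\sqrt N)$.

For the RGG, let $\Sigma=[-\ell,\ell]^2$, and let $\partial$ consist of the outside points within distance $1$ of $\Sigma$.

For the HRG, let $\Sigma=\{(\xi,w):|\xi|+w^2\le\ell\}$. Suppose that $(\xi',w')\notin\Sigma$ is adjacent to $(\xi,w)\in\Sigma$. Since $ww'\le(w^2+w'^2)/2$ and $w\le\sqrt\ell$, we have
$$\bigl||\xi'|-\ell\bigr|\le w'^2\qquad\text{and}\qquad|\xi'|\le\ell+\sqrt\ell\,w'.$$
Let $\partial$ consist of the points outside $\Sigma$ that satisfy both inequalities. For a given $w'$, their positions form a set of length at most $\min\{4w'^2,\,2\ell+2\sqrt\ell\,w'\}\le4\sqrt\ell\,w'$. As $\mathbb Ew<\infty$, the intensity of $\partial$ is $O(\sqrt\ell)=O(\sqrt N)$.

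In both cases, for large $\ell$ and $z\in S_\ell$, the box $B+z$ lies in $\Sigma$, and so does every edge that makes $z$ good.

**Inserting cliques.** For a point configuration, let $U$ and $W$ be its points in $\Sigma$ and $\partial$, and let $J$ be the graph induced on $U\cup W$. Identify $W$ with the set of all its pairs, so that $0\le\kappa_J(W)\le|W|$. A *gadget* at $z$ consists of $j=\lceil2/\alpha\rceil$ independent points drawn from the normalized intensity on $B+z$.

Let $z\in S_\ell$ be good because of the edge $e$, and let $J^+$ be $J$ with a gadget added at $z$. In $J^+$, the edge $e$ lies in a clique of size $j+2$. So $\gamma_{J^+}(e)=0$ by (1) and Lemma 1. By (4) and Lemma 2,
$$\kappa_{J^+}(W)\le\kappa_{J^+}(W\cup\{e\})=\kappa_{J^+/e}(W)\le\kappa_{J/e}(W).$$
Applying (4) in both orders gives
$$\kappa_J(W)-\kappa_{J/e}(W)=\gamma_J(e)-\gamma_{J/W}(e)=\gamma_{U\cup W}^+(e)-\gamma_U^-(e)\ge c.$$
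So a gadget at a good site lowers $\kappa_J(W)$ by at least $c$. By Lemma 2, a gadget at any other site does not raise it.

**The contradiction.** Obtain $\omega_\theta$ from the Poisson process by adding a gadget at each $z\in S_\ell$ independently with probability $\theta$. Let $f(\theta)$ be the expectation of $\kappa_J(W)$ in $\omega_\theta$. Then $0\le f\le C\sqrt N$, with $C$ independent of $\ell$ and $\theta$. Differentiating with respect to the probability at each site gives
$$-f'(\theta)\ge c\sum_{z\in S_\ell}\bigl(\Pr[z\text{ is good in }\omega_\theta]-\theta\bigr).\tag{7}$$

The boxes $B+z$ are disjoint. If $n_z$ denotes the number of points in $B+z$, the density of $\omega_\theta$ with respect to the Poisson process is
$$\prod_{z\in S_\ell}\Bigl(1+\theta\Bigl(\frac{n_z(n_z-1)\cdots(n_z-j+1)}{\mu^j}-1\Bigr)\Bigr).$$
Its second moment is $\exp(O(\theta^2N))$.

Fix $s>0$. By Cauchy–Schwarz, $\omega_\theta$ has at least $\rho N/2$ good sites in $S_\ell$ with probability $1-o(1)$, uniformly for $\theta\le s/\sqrt N$. For large $\ell$, inequality (7) thus gives $-f'(\theta)\ge c\rho N/4$ on this interval. Hence
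$$C\sqrt N\ge f(0)-f(s/\sqrt N)\ge c\rho s\sqrt N/4,$$
which is false for $s>4C/(c\rho)$. $\square$

*Proof of Theorem 4, part 2.* By part 1 and local convergence, it suffices to show that the monotone sequences $\gamma_R^\pm(e)$ in $\mathbb G$ are almost surely eventually constant. For rational $\alpha$, this holds because they take values in a finite set.

In general, fix $\mathbb G$, the edge $e$, and a sign. As a function of $\alpha$, the value $\gamma_R^\pm(e)$ lies in $[0,1]$, is continuous and piecewise linear, and is nonincreasing by Lemma 1. Each piece has the form $i-b_R\alpha$ with integers $i$ and $b_R\ge0$. Therefore $\int_0^1b_R\,d\alpha\le1$.

By Fatou's lemma, $\liminf_Rb_R<\infty$ for almost every $\alpha$. For such $\alpha$, the monotone sequence visits a finite set infinitely often, so it is eventually constant. Fubini's theorem completes the proof. $\square$

*Proof of Theorem 5.* Probabilities below refer to a typical edge of $\mathbb G$.

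Let $x'\in(x,1-\alpha)$. By Theorem 2 and local convergence, a list of $n^{1+x}=o(n^{1+x'})$ edges has true-positive rate at most $\Pr[\gamma_R^-<x']+o(1)$. By Theorem 4, the limit of this probability as $R\to\infty$ is at most $F_\alpha(x')$. Let $x'\downarrow x$.

Now let $x''\in(0,x)$. By Theorem 1, the edges of score at most $x''$ number fewer than $n^{1+x}$ for large $n$. For suitable $L$ and $M$, their true-positive rate is at least $\Pr[\gamma_R^+\le x'']-\varepsilon/2-o(1)$. Letting $R\to\infty$ and then $x''\uparrow x$, this probability tends to $F_\alpha(x-)=F_\alpha(x)$. $\square$

*Proof of Corollary 2.* The RGG is hyperfinite: delete the points near the lines of a coarse grid, and the points in grid squares that are far too full. By Theorems 3 and 4, it remains to show that the clusters are small when $\alpha$ is small and $H$ is regular at $\alpha$.

We use the following result [4]. For i.i.d. nonnegative weights on $\mathbb Z^2$ with all moments finite, there is a constant $C$ such that, almost surely and for all large $j$, every connected set of $j$ sites containing the origin has weight at most $Cj$.

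Give each unit square the squared number of Poisson points in it as its weight. A connected set of $j$ vertices of $\mathbb G$ is covered by a connected set of at most $2j$ squares, and it spans at most nine times their total weight in edges. So there is a constant $C'=C'(k)$ such that, almost surely and for all large $j$, every connected $j$-set containing the root spans at most $C'j$ edges. Put $\alpha_0=\min\{1,1/(2C')\}$ and let $\alpha<\alpha_0$.

In any finite graph, the edges of a cluster have $\delta\le0$, since otherwise removing them from the minimizer would lower $\delta$. So a cluster on $j$ vertices has at least $(j-1)/\alpha$ edges.

Suppose that $v$ lies in a cluster of $H$ with at least $K$ vertices. Take a subtree of $T_H$ on $K$ vertices that contains $v$. Unless an edge with $\gamma_R^+\ne\gamma_H$ lies within distance $K$ of $v$, all edges of this subtree have $\gamma_R^+=0$. By Lemma 1, the cluster of $v$ within its ball of radius $K+R$ then has $j\ge K$ vertices and at least $(j-1)/\alpha$ edges.

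This is a local event. By the previous bound, its probability in $\mathbb G$ tends to $0$ as $K\to\infty$, uniformly in $R$. For fixed $K$, regularity and Lemma 3 show that the fraction of exceptional vertices $v$ tends to $0$ as $R\to\infty$. Hence the clusters are small. $\square$
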